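# THE COST OF RECOVERING EVERY BLOCK-SPARSE SUPPORT: AN EXACT TWO-BLOCK THRESHOLD AND A SHARP POWER PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The support of a randomly placed block-sparse signal can be recovered in Gaussian noise at the symmetric capacity of a multiple access channel. We ask how many measurements are needed when one fixed matrix must recover *every* support, for all directions of the nonzero blocks. The number $k$ of nonzero blocks, their size and their signal to noise ratios (SNRs) are fixed, the dimension $m$ grows, and the matrix is arbitrary subject to a power constraint.

For two blocks we find the exact threshold at all SNRs. When both have SNR $\gamma$, it is $2\log m/\log\frac{1+\sqrt{1+4\gamma}}2$ measurements, against $4\log m/\log(1+2\gamma)$ for a random support. For every $k$, multiplying the power by $(1-1/k)^{-(k-1)}<e$ restores the random-support threshold. For even $k$ no smaller factor works at all SNRs, so $e$ (4.34 dB) is the sharp universal penalty. For odd $k\ge3$ and high equal SNRs, a strictly smaller factor suffices.

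***Index Terms***— Support recovery, Block-sparse signals, Maximal error probability, MISO-MAC

## 1. INTRODUCTION

Consider measurements $\mathbf Y=A\mathbf x+\mathbf Z$, where $A\in\mathbb R^{n\times m}$, $\mathbf Z$ is white Gaussian noise, and $\mathbf x$ has $k$ nonzero blocks of size $b$ with SNRs $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_k)$. Kwon and Rao [1] related the recovery of these blocks to a multi-input single-output multiple access channel (MISO MAC). They obtained the threshold $n=\log m/c(\boldsymbol\gamma)$, where

$$c(\boldsymbol\gamma)=\min_{\emptyset\ne T\subseteq[k]}\frac1{2|T|}\log\Big(1+\sum_{j\in T}\gamma_j\Big).\tag{1}$$

The case $b=1$ is due to Jin, Kim and Rao [2].

These results, like [3]–[5], average the error probability over the support, the matrix, or both. A sensing system, however, is usually built once, and a small average error allows supports on which it nearly always fails. This paper asks what it costs to have no such supports.

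Guarantees for all supports have been studied for superimposed codes [6], [7], which require a prescribed minimum distance rather than reliability in Gaussian noise. In channel coding, Dueck [8] showed that maximal and average error can give different capacity regions for a discrete MAC. The maximal-error region of the Gaussian MAC is listed as an open problem in [9]. Our problem differs from that one in two features of [1]: the senders share a codebook, and their channel vectors are unknown.

These features make exact answers possible. We give a sufficient condition for all $k$, $b$ and $\boldsymbol\gamma$, and show that for two blocks no matrix does better. For equal SNRs and even $k$, we show that the best matrix loses exactly the power factor

$$\eta_k=(1-1/k)^{k-1}\qquad(\eta_1=1)$$

in the high SNR limit. For odd $k\ge3$ it loses strictly less. The constants $1/e$ and $\eta_k$ are known from bounds on the maximal density of a sum of independent vectors, due to Bobkov and Chistyakov [10] and Ram and Sason [11]. Here they emerge as limits on all measurement matrices.

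Section 2 defines the problem. Section 3 interprets it as a MAC with correlated inputs and develops the tools. Section 4 contains the theorems, their proofs and their implications, and Section 5 concludes.

## 2. SIGNAL MODEL AND PROBLEM FORMULATION

Logarithms are natural, and $\mathbf Z\sim\mathcal N(0,I_n)$. Let $M=m/b$ and write $A=[A_1,\dots,A_M]$ with $A_i\in\mathbb R^{n\times b}$. For $S\subseteq[M]$, $A_S$ consists of the blocks indexed by $S$. As in [2], the matrix is subject only to

$$\|A\|_F^2\le nm.\tag{2}$$

Fix $k$ (called $k_b$ in [1]), $b$ and $\gamma_1,\dots,\gamma_k>0$. Let $\mathcal X$ be the set of signals obtained by placing vectors $\mathbf w_1,\dots,\mathbf w_k\in\mathbb R^b$ with $\|\mathbf w_j\|^2=\gamma_j$ in any $k$ distinct blocks. The support is the set of these $k$ block indices. A decoder $\hat S$ knows $A$ and $\boldsymbol\gamma$, and its performance is

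$$P_{\max}=\sup_{\mathbf x\in\mathcal X}\mathsf P_{\mathbf Z}\{\hat S(A\mathbf x+\mathbf Z)\ne\operatorname{supp}\mathbf x\}.$$

A rate $R>0$ is *uniformly achievable* if, with $M=\lceil e^{nR}\rceil$, some matrices satisfying (2) and some decoders have $P_{\max}\to0$. Let $c_u=c_u(\boldsymbol\gamma,b)$ be the supremum of these rates. The corresponding number of measurements is $\log m/c_u$. All our upper bounds on $c_u$ are strong converses: at larger rates, $P_{\max}\to1$.

## 3. AN INFORMATION THEORETIC PERSPECTIVE ON UNIFORM RECOVERY

In the MISO MAC of [1], sender $j$ selects a codeword $A_i$ and transmits it over the channel $\mathbf w_j$. Random selections give nearly orthogonal received vectors. The worst selections give vectors that partly cancel, and their sums crowd into a small ball.

Let $\mathbf a=(\sqrt{\gamma_j})_{j\in T}$. In a random spherical codebook, roughly a fraction $(\det\Sigma)^{n/2}$ of the tuples have correlation matrix $\Sigma$, while their sums have room for only $(1+\mathbf a^{\mathrm T}\Sigma\mathbf a)^{n/2}$ decoding regions. This motivates the definitions

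$$\Phi(\boldsymbol\gamma_T)=\inf_\Sigma\frac{1+\mathbf a^{\mathrm T}\Sigma\mathbf a}{\det\Sigma},\qquad c_*(\boldsymbol\gamma)=\min_{\emptyset\ne T\subseteq[k]}\frac{\log\Phi(\boldsymbol\gamma_T)}{2|T|},\tag{3}$$

where $\Sigma$ ranges over positive definite matrices with unit diagonal. Restricting to $\Sigma=I$ gives (1).

**Lemma 1** (*Properties of $\Phi$*):

(i) $\Phi(\gamma_1)=1+\gamma_1$, and $\Phi(\gamma_1,\gamma_2)$ equals

$$\lambda(\gamma_1,\gamma_2)=\frac{1+\gamma_1+\gamma_2+\sqrt{(1+\gamma_1+\gamma_2)^2-4\gamma_1\gamma_2}}2.$$

(ii) $\Phi$ is nondecreasing in each argument, and $\Phi(\theta\boldsymbol\gamma_T)\ge\theta\,\Phi(\boldsymbol\gamma_T)$ for $0<\theta\le1$.

(iii) $\Phi(\boldsymbol\gamma_T)\ge1+\eta_k\sum_{j\in T}\gamma_j$. Hence $c_*(\boldsymbol\gamma)\ge c(\eta_k\boldsymbol\gamma)$.

*Proof.* (i) Put $\alpha=1+\gamma_1+\gamma_2$, $\beta=\sqrt{\gamma_1\gamma_2}$ and $\rho=\beta/\lambda\in(0,1)$. Since $\lambda^2-\alpha\lambda+\beta^2=0$,

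$$\alpha=\lambda(1+\rho^2),\qquad\beta=\lambda\rho.\tag{4}$$

For off-diagonal entry $-r$, the ratio in (3) is $(\alpha-2\beta r)/(1-r^2)=\lambda+\lambda(r-\rho)^2/(1-r^2)$.

(ii) Fix the submatrix $\Sigma'$ and subvector $\mathbf a'$ on $T\setminus\{j\}$, and let $\mathbf h$ be the off-diagonal part of column $j$. Put $g=\mathbf a'^{\mathrm T}\Sigma'\mathbf a'$ and $r^2=\mathbf h^{\mathrm T}\Sigma'^{-1}\mathbf h$. Then $\det\Sigma=(1-r^2)\det\Sigma'$, and the least value of $\mathbf a'^{\mathrm T}\mathbf h$ for given $r\ge0$ is $-r\sqrt g$. The infimum over $\mathbf h$ is therefore $\lambda(\gamma_j,g)/\det\Sigma'$. The function $\lambda$ increases in its first argument because $\alpha^2-4\gamma_1\gamma_2=(\alpha-2\gamma_2)^2+4\gamma_2$. The scaling inequality is immediate from (3).

(iii) We have $\det\Sigma\le1$, and $\mathbf a^{\mathrm T}\Sigma\mathbf a$ is at least $\|\mathbf a\|^2$ times the least eigenvalue. By the AM–GM inequality, the other eigenvalues have product at most $1/\eta_{|T|}\le1/\eta_k$. ∎

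### 3.1. Random coding without exceptional supports

A bad support cannot be expurgated without deleting a whole block. We therefore show that bad supports do not occur at all, by a moment argument in the style of Kim and Vu [12].

Let $M=\lceil e^{nR}\rceil$ and let the blocks be i.i.d. with $\|A_i\|_F^2\le nb$. Assume that for some constant $C$, all unit vectors $\mathbf e$, all $\mathbf y$ and all $t>0$,

$$\mathsf P\{\|A_i\mathbf e-\mathbf y\|\le t\sqrt n\}\le(Ct)^{n-1}.\tag{5}$$

Call $U\subseteq[M]$ *regular* if $\|A_U\mathbf w\|\ge\tau\sqrt n\|\mathbf w\|$ for all $\mathbf w$. If a set of size $2k$ is not regular, then for large $n$ some point $\mathbf w$ of a $1/n$-net of the unit sphere has $\|A_U\mathbf w\|\le2\tau\sqrt n$. One block of $\mathbf w$ has norm at least $(2k)^{-1/2}$. By (5), the probability that any such set exists is at most $n^{O(1)}M^{2k}(2C\tau\sqrt{2k})^{n-1}$. Fix $\tau>0$ so that this tends to zero.

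Suppose each $k$-set $S$ has a test, depending only on $A_S$, that accepts or rejects $\mathbf y$. The decoder returns the accepting set if it is unique.

**Lemma 2** (*Uniform decoding*): Suppose that for some $\delta>0$ and all large $n$:

(a) If $\mathbf x\in\mathcal X$ has support $S\ne S'$ and $S\cup S'$ is regular, then the events "$S$ rejects $A\mathbf x+\mathbf Z$" and "$S'$ accepts $A\mathbf x+\mathbf Z$" each have probability at most $e^{-\delta n}$ over $\mathbf Z$.

(b) For nonempty $T\subseteq S$ and any fixed $\mathbf y$ and $A_{S\setminus T}$, the probability over $A_T$ that $S$ accepts $\mathbf y$ is at most $M^{-|T|}e^{-\delta n}$.

Then $P_{\max}=O(n^{-1/2})$ with probability tending to one over $A$.

*Proof.* Fix $\mathbf x$ with support $S$. Let $W=\sum_{S'\ne S}f_{S'}$, where

$$f_{S'}=\mathbb 1\{S\cup S'\text{ regular}\}\;\mathsf P_{\mathbf Z}\{S'\text{ accepts }A\mathbf x+\mathbf Z\}.$$

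For $U\supseteq S$, group the terms according to $S'\cap U$. Given $A_U$, each group has expectation at most $e^{-\delta n}$. This follows from (a) if $S'\subseteq U$, and otherwise from (b) with $T=S'\setminus U$. Thus $\mathsf E[W\mid A_U]\le2^{|U|}e^{-\delta n}$.

Expand $W^l$, and condition the term $f_{S_1}\cdots f_{S_l}W$ on the blocks in $S\cup S_1\cup\dots\cup S_l$. This gives

$$\mathsf EW^{l+1}\le2^{k(l+1)}e^{-\delta n}\,\mathsf EW^l.$$

Hence $\mathsf P\{W>e^{-\delta n/2}\}\le C_le^{-l\delta n/2}$ for every fixed $l$. With $l>2kR/\delta$, a union bound covers a $1/n$-net of $\mathcal X$, which needs only $M^kn^{O(1)}$ points.

With probability tending to one, all sets of size at most $2k$ are also regular, and then the error probability is exponentially small on the net. Passing to the nearest net point moves $A\mathbf x$ by at most $\sqrt{kb/n}$. This changes the law of $\mathbf Y$ by $O(n^{-1/2})$ in total variation. ∎

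### 3.2. A packing bound for arbitrary matrices

For the converses, suppose that $M=\lceil e^{nR}\rceil$, that (2) holds, and that $P_{\max}\le1-\epsilon_0$ along a sequence of $n$, for a fixed $\epsilon_0>0$. Put $N=n+1$.

By Markov's inequality, at least $M/N$ blocks contain a column of squared norm at most $N$. Set $k$ of these blocks aside. Take one such column from each of the others, and append a coordinate that makes its squared norm exactly $N$. We obtain

$$\mathbf u_1,\dots,\mathbf u_L\in\mathbb R^N,\qquad\|\mathbf u_i\|^2=N,\qquad\log L=NR+o(N).$$

For nonempty $T\subseteq[k]$, a *configuration* consists of distinct indices $(i_j)_{j\in T}$ and signs. Its sum is $\mathbf s=\sum_{j\in T}\pm\sqrt{\gamma_j}\,\mathbf u_{i_j}$. The set $\{i_j\}$ can be recovered from $\mathbf s+\mathcal N(0,I_N)$ with probability at least $\epsilon_0$: drop the last coordinate, use the blocks set aside to add fixed signals for $j\notin T$, and apply $\hat S$.

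**Lemma 3** (*Weighted packing*): For fixed $T$ and $v>0$, uniformly in $\|\mathbf y_0\|=O(\sqrt N)$,

$$\sum_{\text{configurations}}e^{-\|\mathbf s-\mathbf y_0\|^2/(2v)}\le\big(ve^{1/v-1}\big)^{N/2}e^{O(\sqrt N)}.\tag{6}$$

*Proof.* Let $Q=\mathcal N(\mathbf y_0,vI)$. Under $\mathcal N(\mathbf s,I)$, the log-likelihood ratio against $Q$ has variance $O(N)$ and mean

$$D_{\mathbf s}=\frac N2\Big(\log v+\frac1v-1\Big)+\frac{\|\mathbf s-\mathbf y_0\|^2}{2v}.$$

By Chebyshev's inequality, the decoding region of $\{i_j\}$ has $Q$-measure at least $\frac{\epsilon_0}2e^{-D_{\mathbf s}-O(\sqrt N)}$. Different index sets have disjoint regions, and each arises from at most $2^kk!$ configurations. Summing gives (6). ∎

Take $\mathbf y_0=0$ and $v=1+\sum_{j\in T}\gamma_j$, and apply Jensen's inequality over the signs. Then (6) gives $|T|R\le\frac12\log v$, so $c_u\le c$.

## 4. MAIN RESULTS AND THEIR IMPLICATIONS

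### 4.1. Sufficient condition

**Theorem 1** (*Sufficient condition*): For all $k$, $b$ and $\boldsymbol\gamma$, we have $c_u(\boldsymbol\gamma,b)\ge c_*(\boldsymbol\gamma)$.

*Proof.* Fix $R<c_*$. Let the $A_i/\sqrt n$ be independent, uniformly distributed matrices with orthonormal columns. A ball of radius $t<1$ contains at most a fraction $t^{n-1}$ of the unit sphere, so (5) holds.

We use a residual test, as in [4], together with a check on the fitted energies. Let $\hat{\mathbf w}$ and $\mathbf r$ be the least squares coefficients and residual of $\mathbf y$ on $A_S$. The set $S$ accepts if $A_S$ has full column rank, $\|\mathbf r\|^2\le(1+\epsilon)n$, and some bijection $\pi:S\to[k]$ satisfies $\|\hat{\mathbf w}_i\|^2\ge(1-\epsilon)\gamma_{\pi(i)}$ for all $i\in S$. Here $0<\epsilon<\tau^2\min_j\gamma_j$ is small.

*Condition (a).* For the true support, $\|\mathbf r\|\le\|\mathbf Z\|$, and $\tau^2n\|\hat{\mathbf w}-\mathbf w\|^2$ is at most a $\chi^2_{kb}$ variable. For a wrong support, $\|\mathbf r\|^2$ is noncentral $\chi^2_{n-kb}$ with noncentrality at least $\tau^2n\min_j\gamma_j$. Chernoff bounds give (a).

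*Condition (b).* Project the columns of $A_T/\sqrt n$ orthogonally to $\mathbf y$ and to the columns of $A_{S\setminus T}$. Let $\Delta$ be their Gram determinant. We show that acceptance forces $\Delta$ to be small, and that this is unlikely.

Suppose $S$ accepts. Let $\tilde A$ and $\tilde{\mathbf y}$ be the projections of $A_T$ and $\mathbf y$ orthogonally to $A_{S\setminus T}$, and let $G=\tilde A^{\mathrm T}\tilde A/n$. Then $\tilde{\mathbf y}=\tilde A\hat{\mathbf w}_T+\mathbf r$ with $\mathbf r\perp\tilde A$. Computing the Gram determinant of $(\tilde A/\sqrt n,\tilde{\mathbf y})$ in two orders gives

$$\Delta=\det G\,\frac{\|\mathbf r\|^2}{\|\tilde{\mathbf y}\|^2}\le\frac{\det G}{1+\hat{\mathbf w}_T^{\mathrm T}G\hat{\mathbf w}_T/(1+\epsilon)}.$$

Rotate coordinates within each block so that $\hat{\mathbf w}_i$ points along the first axis. Let $\Sigma$ be the principal submatrix of $G$ on these $|T|$ axes. All diagonal entries of $G$ are at most one, so $\det G\le\det\Sigma$ by Fischer's inequality. With $\hat a_i=\|\hat{\mathbf w}_i\|/\sqrt{1+\epsilon}$,

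$$\Delta\le\frac{\det\Sigma}{1+\hat{\mathbf a}^{\mathrm T}\Sigma\hat{\mathbf a}}=\frac1{\det(\Sigma^{-1}+\hat{\mathbf a}\hat{\mathbf a}^{\mathrm T})}.$$

Raising the diagonal of $\Sigma$ to one can only increase the right side. With $\theta=(1-\epsilon)/(1+\epsilon)$, Lemma 1(ii) gives

$$\Delta\le1/\Phi(\theta\boldsymbol\gamma_{\pi(T)})\le\theta^{-1}e^{-2|T|c_*}.\tag{7}$$

On the other hand, Gram–Schmidt expresses $\Delta$ as a product of $|T|b$ squared distances. Given the earlier columns, each has law $\mathrm{Beta}(\frac{n-d_1}2,\frac{d_1-d_2}2)$, or equals one if $d_1=d_2$. Here $d_1\le kb$ is the dimension projected out, and $d_2$ counts the earlier columns of the same block. This law stochastically dominates $\mathrm{Beta}(\frac{n-kb}2,\frac{kb}2)$, whose moment of order $-(n-kb-2)/2$ is $O(n^{kb/2})$. Hence $\mathsf E\Delta^{-(n-kb-2)/2}\le n^{O(1)}$.

By Markov's inequality, (7) has probability at most $n^{O(1)}\theta^{-n/2}e^{-n|T|c_*}$. This proves (b) for small $\epsilon$, and Lemma 2 applies. ∎

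The same proof works if $\|\mathbf w_j\|^2$ is only known to lie in $[\gamma_j,\Gamma]$ for a fixed $\Gamma$. Theorems 1–3 therefore also hold for that larger signal class.

### 4.2. Sufficient and necessary condition for two blocks

**Theorem 2** (*Exact threshold*): For $k=2$ and all $b,\gamma_1,\gamma_2$,

$$c_u=\min\Big\{\tfrac12\log(1+\gamma_1),\ \tfrac12\log(1+\gamma_2),\ \tfrac14\log\lambda(\gamma_1,\gamma_2)\Big\}.$$

In particular, $c_u=\frac12\log\frac{1+\sqrt{1+4\gamma}}2$ when $\gamma_1=\gamma_2=\gamma$. For general $k$, $c_u=c_*$ whenever the minimum in (3) is attained by a set with at most two elements.

The converse must find many correlated pairs in an arbitrary codebook. We obtain them by resampling a codeword from its posterior, which is an entropy counterpart of Rankin's cap argument [13].

*Proof.* By Theorem 1 and $c_u\le c$, it suffices to show $R\le\frac14\log\lambda$ in the setting of Section 3.2, for any two blocks, say $T=\{1,2\}$. Suppose that $R>\frac14\log\lambda$. By (4), $\lambda(1-\rho)^2=\alpha-2\beta\ge1$, so

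$$R>\frac12\log\frac1{1-\rho}.\tag{8}$$

*Construction of the pair.* Let $J$ be uniform on $[L]$, and let $\mathbf V=\sqrt t\,\mathbf u_J+\mathbf Z'$ with independent $\mathbf Z'\sim\mathcal N(0,I_N)$. Draw $J'$ from the posterior of $J$ given $\mathbf V$, conditionally independently of $J$. The function

$$r(t)=\frac1N\mathsf E\langle\mathbf u_J,\mathbf u_{J'}\rangle=1-\frac1N\mathsf E\big\|\mathbf u_J-\mathsf E[\mathbf u_J\mid\mathbf V]\big\|^2$$

is continuous. Comparison with the estimator $\sqrt t\,\mathbf V/(1+t)$ gives $r(t)\ge t/(1+t)$. If $r(0)\ge\rho$, take $t=0$. Otherwise choose $t\le\rho/(1-\rho)$ with $r(t)=\rho$.

*The pair has large entropy.* If $t=0$, the indices are independent. Otherwise, since $(J,\mathbf V)$ and $(J',\mathbf V)$ have the same law,

$$I(J;J')=I(J;\mathbf V)-I(J;\mathbf V\mid J')=h(\mathbf V)+h(\mathbf V\mid J,J')-2h(\mathbf Z').$$

We have $\mathsf E\|\mathbf V\|^2=N(1+t)$ and

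$$\mathsf E\Big\|\mathbf V-\frac{\sqrt t}{1+\rho}(\mathbf u_J+\mathbf u_{J'})\Big\|^2=N\Big(1+t-\frac{2t}{1+\rho}\Big).$$

Bound both entropies by their Gaussian values, and put $z=(1+t)(1-\rho)$. Then

$$I(J;J')\le\frac N2\log\frac{z(2-z)}{1-\rho^2}\le-\frac N2\log(1-\rho^2).$$

In either case,

$$H(J,J')\ge2\log L+\frac N2\log(1-\rho^2).\tag{9}$$

*The indices are distinct.* The strong converse for the Gaussian channel [14] says that, for codewords of equal power and a rate above $\frac12\log(1+\mathrm{SNR})$, the average probability of correct decoding tends to zero. Our channel is a degraded version of the one with SNR $\rho/(1-\rho)$, and $J'$ is a decoder's guess of $J$. By (8), $\mathsf P\{J=J'\}\to0$. We may therefore condition on $J\ne J'$, at a cost of $o(N)$ in (9) and in the expected inner product.

*Packing.* Now $\mathbf s=\sqrt{\gamma_1}\mathbf u_J-\sqrt{\gamma_2}\mathbf u_{J'}$ is the sum of a configuration. With $v=\alpha-2\beta\rho=\lambda(1-\rho^2)$, it satisfies $\mathsf E\|\mathbf s\|^2\le N(v-1)+o(N)$. By Jensen's inequality, the logarithm of the left side of (6), with $\mathbf y_0=0$, is at least $H(J,J')-\mathsf E\|\mathbf s\|^2/(2v)$. Hence

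$$2R+\tfrac12\log(1-\rho^2)\le\tfrac12\log v.$$

This says $R\le\frac14\log\lambda$, a contradiction. ∎

### 4.3. Any number of blocks at high SNR

In this subsection all blocks have the same SNR $\gamma$, so that $2kc=\log(1+k\gamma)$.

**Theorem 3** (*High SNR limit*): Let $q=k$ if $k$ is even and $q=k+1$ if $k$ is odd. For all $b$, and whenever $q\gamma\ge e^2$,

$$\log(1+\eta_kk\gamma)\le2k\,c_u\le\log(\eta_qq\gamma)+\frac4{\sqrt{q\gamma}}.$$

In particular, for even $k$, $e^{2kc_u}/(k\gamma)\to\eta_k$ as $\gamma\to\infty$.

The upper bound uses the positivity of even Fourier moments, a device familiar from generalized Sidon sets [15].

*Proof.* The lower bound follows from Theorem 1 and Lemma 1(iii). For the upper bound, work in the setting of Section 3.2 and put

$$P=q\gamma,\qquad v=e\sqrt P,\qquad\kappa=\frac vP\le1,\qquad\mu=\Big(\frac{q-1}{q-\kappa}\Big)^{q-1}\le1.$$

Let $\mathcal Z$ be the sum of $e^{-\|\mathbf s\|^2/(2v)}$ over all $\mathbf s=\sqrt\gamma\sum_{j=1}^q\pm\mathbf u_{i_j}$ with distinct ordered indices. Apply Lemma 3 with $T=[k]$, absorbing the last summand into $\mathbf y_0$ if $q=k+1$. This gives

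$$\mathcal Z\le L^{q-k}\big(ve^{1/v-1}\big)^{N/2}e^{O(\sqrt N)}.\tag{10}$$

Let $\boldsymbol\xi\sim\mathcal N(0,I/v)$, $\psi_i=\cos(\sqrt\gamma\langle\boldsymbol\xi,\mathbf u_i\rangle)$ and $p=\sum_i\psi_i$. Then

$$\mathcal Z=2^q\,\mathsf E\sum_{i_1,\dots,i_q\text{ distinct}}\psi_{i_1}\cdots\psi_{i_q}.$$

By inclusion–exclusion over the partitions of $[q]$, the inner sum is $p^q$ plus a bounded number of corrections. A partition with $j\le q-2$ singletons contributes $O(|p|^jL^{(q-j)/2})$. Since $q$ is even, Young's inequality yields

$$\mathcal Z\ge\mathsf Ep^q-C_qL^{q/2}.\tag{11}$$

Let $\ell$ be the density of $\mathcal N(0,I/P)$ with respect to $\mathcal N(0,I/v)$. Gaussian integration gives

$$\mathsf E[p\ell]=Le^{-N/(2q)},\qquad\big(\mathsf E\ell^{q/(q-1)}\big)^{q-1}=(\mu/\kappa)^{N/2}.$$

By Hölder's inequality, $\mathsf Ep^q\ge L^q\big(v/(eP\mu)\big)^{N/2}$. Comparing exponents with (10) and (11), we find that

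$$e^{2kR}\le P\mu e^{1/v}\qquad\text{or}\qquad e^{qR}\le eP\mu/v=\mu\sqrt P.$$

The second alternative implies the first, because $k\le q$ and $\mu\le1$. Finally, $\log\mu\le\log\eta_q+\kappa$ and $\kappa+1/v<4/\sqrt P$. ∎

The dependence on parity is real.

**Theorem 4** (*Gain for an odd number of blocks*): For odd $k\ge3$ and any $b$, there is $\eta'>\eta_k$ such that $2kc_u\ge\log(\eta'k\gamma)$ for all sufficiently large $\gamma$. In particular, $c_u>c_*$ for large $\gamma$.

*Proof.* We add a small, rapid ripple to the Gaussian density. After an odd number of convolutions, the ripple lowers the peak.

*The ensemble.* Let $\varphi_v$ be the $\mathcal N(0,v)$ density, let $\omega$ be large, and put $\zeta=e^{-\omega^2/4}$. Let $\Theta$ be uniform on the unit sphere of $\mathbb R^b$, and let $\Omega=\omega\Theta_1$. Consider the rotation invariant density on $\mathbb R^b$ proportional to

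$$\varphi_1^{\otimes b}(\mathbf z)\big(1-\omega^{-1}\mathsf E\cos(\omega\langle\Theta,\mathbf z\rangle)\big).$$

Its normalizing constant is $1-\omega^{-1}e^{-\omega^2/2}$. Its one-dimensional marginal is proportional to $\varphi_1g$, where

$$g(x)=1-\omega^{-1}\mathsf E\big[e^{-(\omega^2-\Omega^2)/2}e^{\mathrm i\Omega x}\big]>0,$$

and has variance $1+O(\omega e^{-\omega^2/2})=1+o(\zeta)$.

Form $F\in\mathbb R^{n\times b}$ from independent rows with this density, conditioned on all eigenvalues of $F^{\mathrm T}F/n$ lying in $[1-\zeta,1+\zeta]$. This event has probability tending to one as $n\to\infty$. Let the $A_i$ be independent copies of $F/\sqrt{1+\zeta}$.

Put $d=k/(k-1)$, so that $\varphi_1(x)=\sqrt d\,\varphi_d(x)e^{-x^2/(2k)}$. For a unit vector $\mathbf e$ we have $\|F\mathbf e\|^2\ge(1-\zeta)n$. For large $n$, the density of $F\mathbf e$ is therefore at most

$$2\Big(\sqrt d\,e^{-1/(2k)}(1+O(\zeta))\Big)^n\prod_{l=1}^n(\varphi_dg)(x_l).\tag{12}$$

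This bound also implies (5).

*The peak of the convolution.* For independent $X_j\sim\mathcal N(0,d)$,

$$(\varphi_dg)^{*k}(y)=\varphi_{kd}(y)\,\mathsf E\Big[\prod_jg(X_j)\,\Big|\,\sum_jX_j=y\Big].$$

For frequencies $\Omega_1,\dots,\Omega_k$ with average $\bar\Omega$, the conditional expectation of $e^{\mathrm i\sum_j\Omega_jX_j}$ is $e^{\mathrm i\bar\Omega y}e^{-\frac d2\sum_j(\Omega_j-\bar\Omega)^2}$. Expand the product using independent copies $\Omega_j$ of $\Omega$, assigning frequency zero to each factor that contributes its constant term.

If a term uses the ripple of factor $i$ but not all the ripples, then $\sum_j(\Omega_j-\bar\Omega)^2\ge\Omega_i^2/2$. Its integrand has modulus at most $e^{-(\omega^2-\Omega_i^2)/2-\Omega_i^2/4}\le\zeta$. Since $k$ is odd, the term using all the ripples is $-\omega^{-k}\mathsf E[\Lambda\cos\bar\Omega y]$, where

$$\Lambda=\exp\Big(-\tfrac12\sum_j(\omega^2-\Omega_j^2)-\tfrac d2\sum_j(\Omega_j-\bar\Omega)^2\Big)\in(0,1].$$

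Let $\nu=\omega^{-k}\mathsf E\Lambda$. On the event that all $\Omega_j\ge\omega-1/\omega$, we have $\Lambda\ge e^{-2k}$. This event has probability at least a constant times $\omega^{-k(b-1)}$. Thus $C^{-1}\omega^{-kb}\le\nu\le\omega^{-3}$, so $\zeta=o(\nu)$ and $\nu\omega^2\to0$. For large $\omega$ and all $y$,

$$1-\omega^{-k}\mathsf E[\Lambda\cos\bar\Omega y]\le1-\nu+\tfrac12\nu\omega^2y^2\le(1-\nu)e^{y^2/(2kd)}.$$

It follows that $\sup_y(\varphi_dg)^{*k}(y)\le(2\pi kd)^{-1/2}(1-\nu+2^k\zeta)$.

Combine this with (12), note that $d^{-(k-1)}=\eta_k$, and fix a large $\omega$. Whenever $\|\mathbf w_j\|^2=\gamma$ for all $j$, the density of $\sum_{j=1}^kA_j\mathbf w_j$ is at most

$$2^k(2\pi e\,\eta'k\gamma)^{-n/2},$$

where $\eta'>\eta_k$ does not depend on $\gamma$. A nonempty sum of fewer terms has density at most $(C/\gamma)^{n/2}$.

*Decoding.* Let $S$ accept $\mathbf y$ if $\|\mathbf y-A\mathbf x\|^2\le(1+\epsilon)n$ for some $\mathbf x\in\mathcal X$ with support $S$. Condition (a) of Lemma 2 holds as in Theorem 1. For (b), pass to a $1/n$-net of the coefficients, and use that a ball of radius $\sqrt{(1+2\epsilon)n}$ has volume at most $(2\pi e(1+2\epsilon))^{n/2}$. For small $\epsilon$, condition (b) then holds at any positive rate

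$$R<\min\Big\{\frac{\log(\eta'k\gamma)}{2k},\ \frac{\log(\gamma/C')}{2(k-1)}\Big\},$$

where $C'$ does not depend on $\gamma$. The first term is the smaller one for large $\gamma$.

For the last assertion, take in (3) the matrix $\Sigma$ with eigenvalue $\gamma^{-1/2}$ on the all-ones vector and equal remaining eigenvalues. It gives $e^{2kc_*}\le(1+o(1))\eta_kk\gamma$. ∎

### 4.4. Implications of the theorems

**Corollary 1** (*Sharp power penalty*): For all $k$, $b$ and $\boldsymbol\gamma$,

$$c_u(\boldsymbol\gamma/\eta_k,b)\ge c(\boldsymbol\gamma).$$

For each even $k$ and each $b$, no factor smaller than $1/\eta_k$ works for all $\boldsymbol\gamma$. The least factor that works for all $k$ is $e$.

The inequality follows from Theorem 1 and Lemma 1(iii). Sharpness follows from Theorem 3, since $1/\eta_k$ increases to $e$. The penalty is 3.01 dB for two blocks and 3.75 dB for four, with limit 4.34 dB.

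**Corollary 2** (*When uniformity is free*): For two blocks with $\gamma_1\le\gamma_2$, we have $c_u=c$ if and only if

$$\gamma_2\ge\frac{\gamma_1(1+\gamma_1)^3}{1+\gamma_1+\gamma_1^2}.$$

Since $\lambda<1+\gamma_1+\gamma_2$, Theorem 2 gives equality exactly when $\lambda\ge(1+\gamma_1)^2$. The stated form follows from $(\lambda-\gamma_1)(\lambda-\gamma_2)=\lambda$ and the monotonicity of $\lambda$. Equal SNRs always incur a cost. At $\gamma_1=\gamma_2=2$, for example, uniform recovery takes $2\log_2m$ measurements, compared with about $1.72\log_2m$ for a random support.

**Corollary 3** (*Additional gain from block-sparsity*): Replacing two blocks of size $b$ and SNR $\gamma$ by one block of size $2b$ and SNR $2\gamma$ multiplies the number of measurements for uniform recovery by

$$\frac{\log\frac{1+\sqrt{1+4\gamma}}2}{\log(1+2\gamma)}<\frac12.$$

This follows from Theorem 2, since $c_u=c$ for one block. For a random support the ratio is exactly $1/2$ [1, Corollary 3]. The extra gain arises because columns within a block can be made orthogonal, whereas some columns in different blocks must partly cancel.

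## 5. CONCLUSION

Requiring one matrix to recover every block-sparse support replaces the independent inputs of the MISO MAC by adversely correlated ones. For fixed block size and SNRs, we determined the resulting threshold for two blocks, and the sharp power penalty for every even number of blocks.

The exact threshold at finite SNR remains open for $k\ge3$ outside the cases of Theorem 2. For odd $k\ge3$ and equal SNRs, Theorems 3 and 4 place all high SNR limit points of $e^{2kc_u}/(k\gamma)$ in the interval $\big(\eta_k,(k/(k+1))^{k-1}\big]$, without determining them. Our decoders search over all supports, and it would be useful to find efficient ones.

## 6. REFERENCES

[1] H. Kwon and B. D. Rao, "On the benefits of the block-sparsity structure in sparse signal recovery," *Proc. IEEE ICASSP*, 2012.

[2] Y. Jin, Y.-H. Kim, and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888, 2010.

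[3] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, 2009.

[4] M. Akçakaya and V. Tarokh, "Shannon-theoretic limits on noisy compressive sampling," *IEEE Trans. Inf. Theory*, 2010.

[5] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017.

[6] T. Ericson and L. Györfi, "Superimposed codes in $\mathbb R^n$," *IEEE Trans. Inf. Theory*, 1988.

[7] W. Dai and O. Milenkovic, "Weighted superimposed codes and constrained integer compressed sensing," *IEEE Trans. Inf. Theory*, 2009.

[8] G. Dueck, "Maximal error capacity regions are smaller than average error capacity regions for multi-user channels," *Probl. Control Inf. Theory*, 1978.

[9] S. L. Fong and V. Y. F. Tan, "A proof of the strong converse theorem for Gaussian multiple access channels," arXiv:1502.03204, 2015.

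[10] S. G. Bobkov and G. P. Chistyakov, "Bounds for the maximum of the density of the sum of independent random variables," *J. Math. Sci.*, 2014.

[11] E. Ram and I. Sason, "On Rényi entropy power inequalities," arXiv:1601.06555, 2016.

[12] J. H. Kim and V. H. Vu, "Concentration of multivariate polynomials and its applications," *Combinatorica*, 2000.

[13] R. A. Rankin, "The closest packing of spherical caps in $n$ dimensions," *Proc. Glasgow Math. Assoc.*, 1955.

[14] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, 1959.

[15] B. Green, "The number of squares and $B_h[g]$ sets," *Acta Arith.*, 2001.
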